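# The Price of Near-Linear State for Online Least Squares under Bounded Covariance Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Known learners with fast $T^{1/3}P_T^{2/3}$ dynamic regret for online least squares store $d\times d$ matrices. We ask what is lost without them when the feature covariance drifts within a bounded range. The conditional second moment of the features may move arbitrarily between $\Sigma$ and $\chi\Sigma$, where the constant $\chi$ is known and $\Sigma$ is unknown and arbitrarily ill-conditioned. Features, labels and comparators are bounded, labels follow no model, and the stream is independent of the learner's coins. Put $\beta=\pi/(4\arctan\chi^{-1/2})\le\sqrt\chi$.

We give a randomized learner with $\widetilde O(d)$ time and state per round and dynamic regret $\widetilde O(d^{\beta}+d^{\beta/3}T^{1/3}P_T^{2/3})$. No condition number appears. With a larger budget of $S\le d^2$ bits, its static regret is $\widetilde O(d\,(d^2/S)^{\beta-1})$. Conversely, for fixed $\chi\ge400$, large $d$ and $T\ge\exp(\log^4d)$, every learner with $S\le d^2/\log^{13}d$ bits has worst-case static regret at least $d\,(d^2/S)^{\sqrt\chi/60-1}$. So for large $\chi$ the exponent of the state–regret tradeoff is $\Theta(\sqrt\chi)$, although $\chi$ has no effect on the $O(d\log T)$ bound available with quadratic state.

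## 1 Introduction

A learner on a changing stream is judged by its *dynamic regret* against comparators $u_1,\dots,u_T$ of path length $P_T=\sum_t\|u_t-u_{t-1}\|$ (Zinkevich, 2003). Gradient methods reach $\sqrt{T(1+P_T)}$ with near-linear state (Zhang et al., 2018). For square loss, second-order methods reach $T^{1/3}P_T^{2/3}$, and logarithmic regret when $P_T=0$.

Anonymous (2026) asked how much state the faster rate needs. That paper reduced the number of stored Gaussians from $t$ to $O(\log t)$. Each Gaussian still holds a matrix, which can be $d\times d$ even after compression, and control of the state independently of the data was left open. We study the matrix itself.

The matrix records the geometry of the features. If that geometry is fixed, a learner can forget it and recover it from the next stretch of the stream. If it drifts by a factor $\chi$, the learner recovers a slightly different geometry each time. One might expect this to cost a factor depending on $\chi$ alone. We show that for large $\chi$ it costs a power of the dimension, and that the dependence on $T$ and $P_T$ survives for every fixed $\chi$.

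Table 1: Regret and state, suppressing logarithms. Here $X_T=T^{1/3}P_T^{2/3}$. Our upper bounds are for streams independent of the learner's coins. The last row needs the conditions of Theorem 2.

| Method | Features | Regret | State |
|---|---|---|---|
| Zhang et al. (2018) | arbitrary | $\sqrt{T(1+P_T)}$ | $d$ |
| Anonymous (2026), worst case | arbitrary | $d+d^{2/3}X_T$ | $d^2$ |
| Li et al. (2026) | arbitrary | $d+d^{1/3}X_T$ | $d^2$ |
| Theorem 1 | drift $\chi$ | $d^\beta+d^{\beta/3}X_T$ | $d$ |
| Theorem 1, $P_T=0$ | drift $\chi$ | $d(d^2/S)^{\beta-1}$ | $S$ |
| Theorem 2, $P_T=0$ | drift $\chi$ | at least $d(d^2/S)^{\sqrt\chi/60-1}$ | $S$ |

The contributions are:

- For every fixed drift ratio, we obtain the fast dynamic rate with near-linear time and state. The learner filters its gradients by a fractional integrator, preconditions the result using the current features, and filters again. A few random directions pay for the delay.
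- We prove that the dimension exponent must grow like $\sqrt\chi$. This holds for all bounded-memory learners, at quasi-polynomial and longer horizons, even when the rounds are independent and the comparator is fixed.

## 2 Related Work

### 2.1 Fast dynamic regret

The static benchmark is $O(d\log T)$ (Vovk, 2001; Azoury & Warmuth, 2001). Baby & Wang (2021) established the fast dynamic exponents, and Zhang et al. (2025) derived them by mixability. Li et al. (2026) obtained the minimax factor $d^{1/3}$ with $O(d^2\log^2T)$ stored numbers. These results allow arbitrary streams and use at least quadratic state in the worst case. We reuse dyadic lifetimes (Daniely et al., 2015) and the Gaussian forecaster with offsets of Anonymous (2026).

### 2.2 Regression with little memory

Sketched Newton methods save memory when the features are nearly low-rank (Luo et al., 2016). For i.i.d. feature–label pairs, averaged stochastic gradient descent attains fast excess risk with linear memory and no condition number (Bach & Moulines, 2013). Wan & Fang (2026) study the effect of additional memory in that setting. Our labels follow no model, and our feature law changes over time.

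Memory lower bounds are known for streaming regression (Sharan et al., 2019; Dagan et al., 2019), convex optimization and feasibility (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026), and experts (Peng & Rubinstein, 2023). They do not address regret under bounded covariance drift.

### 2.3 Origins of the techniques

Solving a Newton system from fresh samples follows Agarwal et al. (2017). Restarting from an epoch average follows Hazan & Kale (2014), and our use of random directions is Maurey's empirical method. Trading phase lag for robustness is classical in control (Bode, 1945; Zames, 1966). Rational approximations of fractional integrators appear there (Oustaloup et al., 2000) and in private counting (Dvijotham et al., 2024).

The lower bound was suggested by conditional bases of Hilbert space and by the angle between past and future (Babenko, 1948; Helson & Szegő, 1960). It uses a nearly invariant prior on a triangular group, as in Hunt–Stein arguments.

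## 3 Problem Setup: Online Least Squares

### 3.1 Notation

We write $\|x\|_A^2=x^\top Ax$, $\ell(z,y)=\frac12(z-y)^2$ and $f_t(u)=\ell(a_t^\top u,y_t)$. The map $\mathrm{clip}$ projects onto $[-1,1]$. Positive constants $c,C$ depend only on $\chi$. The notation $\widetilde O$ hides such a constant and a power of $\log(2dT)$ whose exponent depends only on $\chi$. Logarithms are natural. Set
$$\delta=\frac{\chi-1}{\chi+1},\qquad \beta=\frac{\pi}{2\arccos\delta}=\frac{\pi}{4\arctan\chi^{-1/2}}.$$
Since $\arctan x\ge\pi x/4$ on $[0,1]$, we have $1\le\beta\le\sqrt\chi$.

### 3.2 Protocol and objective

In round $t$ the learner sees $a_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and then sees $y_t$. With $\hat\ell_t=\ell(\hat y_t,y_t)$, its regret is
$$R_T(u_{1:T})=\sum_{t\le T}[\hat\ell_t-f_t(u_t)].$$
For an interval $I$, $R_I$ and $P_I$ are the regret and path length within $I$. The learner knows $d$, $T$ and $\chi$, but neither $\Sigma$ nor $P_T$. The symbol $\mathbb E_{\mathcal A}$ averages over its coins with the stream fixed.

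### 3.3 Standing assumptions

**Assumption 1 (Bounded oblivious stream).** We have $\|a_t\|\le1$, $|y_t|\le1$ and $\|u_t\|\le1$. The stream is independent of the learner's coins.

**Assumption 2 (Drift ratio $\chi$).** The stream is adapted to a filtration $(\mathcal F_t)$. For some fixed $\Sigma\succeq0$, almost surely,
$$\Sigma\preceq\Sigma_t:=\mathbb E[a_ta_t^\top\mid\mathcal F_{t-1}]\preceq\chi\Sigma\qquad(t\le T).$$

For example, an adversary may reweight a fixed feature distribution in every round, by any history-dependent density with values in a fixed range $[b,\chi b]$. Labels may depend arbitrarily on the past of the stream and on $a_t$.

**Assumption 3 (Cost model).** Time counts real arithmetic operations. An *$S$-bit learner* carries one of $2^S$ states between rounds. Its prediction and update rules are arbitrary measurable maps that may depend on $t$ and on a free random tape.

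## 4 Algorithm: Fractional Preconditioning with Random Probes

The integer $k\in[1,d]$ sets the memory budget. Let $L=\lceil C_0\log(2dT)\rceil$, where $C_0=C_0(\chi)$ is large enough that $L$ dominates the constants in the proofs. Put
$$\Lambda=L^{16},\quad \gamma=\frac{k}{dL^3},\quad \nu=\frac{\arccos(\delta+8/L)}{\pi},\quad m=\Big\lceil (L^3/\gamma)^{1/(2\nu)}\Big\rceil .$$
Then $0<\nu<\frac12$ and $\beta\le1/(2\nu)\le\beta+C/L$, so
$$m\le C(dL^6/k)^\beta. \tag{1}$$
If $m\Lambda>T$, the learner always predicts zero. Otherwise it works in blocks of $n\ge\Lambda$ rounds and uses four components. Rounds are numbered within the block below.

**Solver.** Given $b$, start from $x_1=0$ and iterate through one block:
$$x_{t+1}=x_t-\mu\big[a_ta_t^\top x_t+(\Lambda x_t-b)/n\big],\qquad \mu=L^{-8}.$$
Return $\mathrm{Solve}(b)=(1-\delta^2)\frac1n\sum_{t\le n}x_t$.

**Filter.** Let $\sigma(\omega)=1+1/m-e^{-\mathrm i\omega}$ for $|\omega|\le\pi$. Start from the identity
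$$\sigma^{-\nu}=\frac{\sin\pi\nu}{\pi}\int_0^\infty\frac{\lambda^{-\nu}}{\lambda+\sigma}\,d\lambda. \tag{2}$$
For $\lambda>3L$, replace the denominator by $\lambda$. For $\lambda\le3L$, round the $\lambda$ in the denominator down to the grid $\{0\}\cup\{(1+1/L)^i/(mL):i\ge0\}$. Call the result $\Phi(\omega)$.

It is a constant plus $O(L^2)$ multiples of terms $1/(\lambda+\sigma)$. Each term is the transfer function of the recursion $q_j=(q_{j-1}+h_j)/(1+1/m+\lambda)$. We write $\Phi*h$ for the output of this causal filter.

**Probes.** A probe for a block of length $n$ is prepared during the preceding block, whose length $n'$ is $n$ or $n/2$. With independent uniform sign vectors $\zeta_t,\zeta'$, run
$$\xi_1=\zeta_0,\qquad \xi_{t+1}=(I-a_ta_t^\top)\xi_t+\zeta_t/\sqrt{n'} .$$
The probe is $\xi=\xi_\tau+\sqrt{d/n}\,\zeta'$, where $\tau$ is uniform on $\{1,\dots,n'\}$. The term $\xi_\tau$ is omitted when there is no preceding block. Each block receives $k$ independent probes $\xi^1,\dots,\xi^k$.

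**Hedge.** Given $\theta$, run the Gaussian forecaster of Fact B.3 with offsets $a_t^\top\theta$ and features $(a_t^\top\xi^i)_{i\le k}$. Expert $s\in\{0,\dots,n\}$ follows this forecaster for $s$ rounds and predicts $\mathrm{clip}(a_t^\top\theta)$ afterwards. $\mathrm{Hedge}(\theta)$ aggregates these experts by Fact B.2. Two weights suffice, one for the stopped experts and one for the others.

**Algorithm 1 (One run).** Sequences vanish at indices $j\le0$.

1. Set $\bar\theta=0$.
2. For $n=\Lambda,2\Lambda,4\Lambda,\dots$, run an *epoch* of $m$ blocks of length $n$.
   - Reset both filters. Set $v_1=0$, $\eta=1/(L^2n)$ and $D=\sqrt{2mk/n}$.
   - In block $j=1,\dots,m$:
     - Set $w_j=-\gamma(\Phi*z)_{j-2}$ and $\theta_j=\bar\theta+w_j+v_j$.
     - Predict with $\mathrm{Hedge}(\theta_j)$, and accumulate $g_j=\sum_t(a_t^\top\theta_j-y_t)a_t$.
     - During the same rounds, compute $z_{j-1}=\mathrm{Solve}(b_{j-1})$ and prepare the next probes.
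     - Set $h_j=g_j+\Lambda\theta_j$ and $b_j=(\Phi*h)_j$.
     - Let $v_{j+1}$ be the projection of $v_j-\eta h_j$ onto the ball of radius $D$.
   - Set $\bar\theta=\frac1m\sum_j\theta_j$.

The full learner starts one run on each dyadic subinterval of $\{1,\dots,2^{\lceil\log_2T\rceil}\}$, cut off at $T$. It aggregates these fewer than $4T$ runs by Fact B.2. Only $O(\log T)$ are awake at once. The vectors $\theta_j$ are functions of the stream alone, because the coins enter only through Hedge.

## 5 Main results

### 5.1 Fast dynamic regret with near-linear state

**Theorem 1 (Regret and cost).** Fix $\chi\ge1$, let $1\le k\le d$, and put $M=d(d/k)^{\beta-1}$. Under Assumptions 1–3, with probability at least $1-1/T$ over the stream, all comparator sequences simultaneously satisfy
$$\mathbb E_{\mathcal A}R_T(u_{1:T})\le\widetilde O\big(M+(kM)^{1/3}T^{1/3}P_T^{2/3}\big).$$
The learner stores $O(d(k+L^2)L)$ numbers and uses as many operations per round. A rounded version has the same guarantee with $O(d(k+L^2)L^2)$ bits.

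For $k=1$ the bound is $\widetilde O(d^\beta+d^{\beta/3}T^{1/3}P_T^{2/3})$. At $\chi=1$ this equals the rate that Li et al. (2026) obtain on arbitrary streams with quadratic state.

The exponent comes from a phase condition. Drift lets the solver miss the Newton direction by an angle of about $\arcsin\delta$. Ordinary summation of gradients has phase lag $\pi/2$, which leaves no room for this error. Our two filters have total lag about $\pi\nu<\arccos\delta$, which does leave room. Over $m$ blocks they amplify a persistent gradient by about $m^{2\nu}$. The probes can pay for a step size of about $k/d$, so we need $m^{2\nu}\approx d/k$.

### 5.2 The growth of the exponent is necessary

**Theorem 2 (Memory lower bound).** Fix $\chi\ge400$. Let $d\ge d_0(\chi)$, $1\le S\le d^2/\log^{13}d$ and $T\ge\exp(\log^4d)$. For every $S$-bit learner there are a stream with independent rounds obeying Assumptions 1–2, and a fixed $u$ with $\|u\|\le1$, such that
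$$\mathbb E R_T(u,\dots,u)\ge d\,(d^2/S)^{\sqrt\chi/60-1}.$$

The construction passes a hidden vector down a binary tree through random rotations. Each leaf generates labels from its own copy. The same rotations shear the feature covariance, so that one fixed comparator correlates with the labels at every leaf. A rotation can be identified only by comparing the geometry before and after its shear, and a small memory retains too little of the earlier geometry.

### 5.3 The state–regret tradeoff

Let $\mathfrak R$ be the infimum over $S$-bit learners of the supremum of $\mathbb E\max_{\|u\|\le1}R_T(u,\dots,u)$ over streams obeying Assumptions 1–2.

**Corollary 3.** Under the conditions of Theorem 2, if also $S\ge CdL^4$, then
$$d\,(d^2/S)^{\sqrt\chi/60-1}\le\mathfrak R\le\widetilde O\big(d\,(d^2/S)^{\sqrt\chi-1}\big).$$

For $\chi\ge120^2$, both exponents lie between $\sqrt\chi/120$ and $\sqrt\chi$. At $T=\lceil\exp(\log^4d)\rceil$, the hidden factor is polylogarithmic in $d$.

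## 6 Conclusion

Under bounded covariance drift, near-linear state suffices for the fast dependence on $T$ and $P_T$. The cost of discarding the matrix is a power of $d$ whose exponent is of order $\sqrt\chi$. Our two exponents differ by a constant factor, and the lower bound exceeds $d$ only for $\chi>3600$. The constants and logarithmic powers are large, and we make no claim of practical efficiency. We leave open whether $\beta$ is the exact exponent, the best dimension factor in the path-length term, and streams that react to the learner's coins.

## A Deferred Results Used in the Main Proofs

### A.1 Results on one run

For block length $n$, put $\bar\Sigma=\frac{1+\chi}2\Sigma$ and $A=A_n=n\bar\Sigma+\Lambda I$. Assumption 2 becomes $(1-\delta)\bar\Sigma\preceq\Sigma_t\preceq(1+\delta)\bar\Sigma$. The last block of a run may be cut short. For block $j$, let $G_j=\sum_ta_ta_t^\top$, let $g_{j,s}$ be the sum of the first $s$ terms of $g_j$, and let $\Omega_j=\max_s\|g_{j,s}\|$.

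**Lemma A.1 (Solver).** If $b$ is determined before a complete block, then with probability at least $1-e^{-L}$,
$$\|\mathrm{Solve}(b)-A^{-1}b\|_A\le(\delta+1/L)\|b\|_{A^{-1}}.$$

**Lemma A.2 (Gram matrices and probes).** For each block, the following hold with probability at least $1-4e^{-L}$.

1. $G_j\preceq2A$. If the block is complete, also $G_j+\Lambda I\succeq cA$.
2. $\mathbb E_{\mathcal A}|\xi^\top v|\ge c\max\{L^{-1/2}\|v\|_{A^{-1}},\ \sqrt{d/n}\,\|v\|\}$ for all $v$.
3. $\mathbb E_{\mathcal A}\|\xi\|_{G_j}^2\le CdL$.

Let $\mathcal E$ be the event that both conclusions hold in all blocks of all runs. It depends only on the stream, and it fails with probability at most $20T^2e^{-L}\le1/T$.

**Lemma A.3 (Gain from the probes).** On $\mathcal E$, the loss of a run in block $j$ satisfies
$$\mathbb E_{\mathcal A}\sum_t\hat\ell_t\le\sum_tf_t(\theta_j)-cL\big(\gamma\|g_j\|_{A^{-1}}^2+\eta\Omega_j^2\big)+CkL .$$

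**Lemma A.4 (Fractional preconditioning).** On $\mathcal E$, in every complete or incomplete epoch and for every $x\in\mathbb R^d$,
$$\sum_jh_j^\top(w_j-x)\le C\gamma\sum_j\|h_j\|_{A^{-1}}^2+\frac{Cm}{L}\|x\|_A^2 .$$

**Proposition A.5 (One run).** Suppose a run on $I$ uses only block lengths $n$ with $nP_I^2\le2mk$. On $\mathcal E$, its regret satisfies
$$\mathbb E_{\mathcal A}R_I(u)+\frac\Lambda4\sum_{\text{all blocks}}\|\theta_j\|^2\le Cmk\Lambda L .$$
This remains true if each $\theta_j$ is only within $1/T$ of $\bar\theta+w_j+v_j$.

### A.2 An information inequality

**Lemma A.6 (Hidden rotation).** Let $x\sim\mathcal N(0,I_r)$, and let $Q$ be an independent Haar orthogonal matrix. Let $Y$ be any random variable. Put $x'=\alpha Q^\top x+\sqrt{1-\alpha^2}\,\zeta$, where $0<\alpha<1$ and $\zeta\sim\mathcal N(0,I_r)$ is independent of $(x,Q,Y)$. For every integer $1\le q\le r$,
$$I(x;Y,x')\le I(x;Y,Q)+\frac{I(Q;Y)}q+\frac q2\log\Big(1+\frac r{1-\alpha^2}\Big).$$

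The coefficient one on $I(x;Y,Q)$ is what allows iteration along a deep tree.

## B Auxiliary Facts

**Fact B.1 (Freedman, 1975; Tropp, 2011).** Let $X_t$ be martingale differences with $\lambda|X_t|\le1$. With probability at least $1-e^{-L}$, for all $s$,
$$\sum_{t\le s}X_t\le\lambda\sum_{t\le s}\mathbb E[X_t^2\mid\mathcal F_{t-1}]+L/\lambda .$$
For adapted $U_t\in[0,2]$, take $\lambda=1/4$. Each of $\sum U_t$ and $\sum\mathbb E[U_t\mid\mathcal F_{t-1}]$ is then at most twice the other plus $8L$, with failure probability $e^{-L}$ per direction.

For symmetric $d\times d$ martingale differences with $\|X_t\|\le b$ and $\|\sum\mathbb E[X_t^2\mid\mathcal F_{t-1}]\|\le v$,
$$\mathbb P\Big(\Big\|\sum X_t\Big\|\ge x\Big)\le2d\,e^{-x^2/(2v+2bx/3)}.$$

**Fact B.2 (Sleeping experts; Freund et al., 1997).** Consider $K$ experts with predictions in $[-1,1]$, each awake on an interval. Start all weights at $1/K$ and predict the weighted mean of the awake experts. Multiply the weight of each awake expert $i$ by $e^{(\hat\ell_t-\ell_{i,t})/4}$. The regret to each expert over its interval is at most $4\log K$.

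*Proof.* The map $z\mapsto e^{-\ell(z,y)/4}$ is concave on $[-1,1]$. So the total weight never increases, and every weight stays at most one. □

**Fact B.3 (Gaussian forecaster with offsets; cf. Anonymous, 2026).** Given offsets $o_t$ and features $x_t\in\mathbb R^k$, there are predictions $p_t\in[-1,1]$, computable with $O(k^2)$ time and state, such that for all $s$ and $\vartheta$,
$$\sum_{t\le s}\ell(p_t,y_t)\le\sum_{t\le s}\ell(o_t+\vartheta^\top x_t,y_t)+\tfrac12\|\vartheta\|^2+\tfrac12\log\det\Big(I+\sum_{t\le s}x_tx_t^\top\Big).$$

*Proof.* Reweight the prior $\mathcal N(0,I_k)$ by the factors $e^{-\ell}$. Suppose $o_t+\vartheta^\top x_t$ has posterior law $\mathcal N(e,b-1)$, and predict $\mathrm{clip}(e/b)$. The normalizer $Z_t$ of the next update satisfies $-\log Z_t=\frac12\log b+(e-y_t)^2/(2b)$. Hence
$$-\log Z_t-\ell(e/b,y_t)=\frac{\log b}2+\frac{(b-1)e^2}{2b^2}-\frac{(b-1)y_t^2}{2b}\ge0 .$$
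The product of the $Z_t$ is a Gaussian integral. Its negative logarithm is the minimum over $\vartheta$ of the stated right side. □

## C Proofs for Section A.1

**Proof of Lemma A.1.** Put $x^*=A^{-1}b$. The case $b=0$ is trivial, so by homogeneity assume $\|x^*\|_A=1$. Then $\|x^*\|\le\mu$ and $\|b\|^2\le Cn$. Let
$$e_t=x_t-x^*,\qquad \psi(x)=\|(1-\delta^2)x-x^*\|_A^2 .$$
Note that $\|x\|_A^2\le C(1+\psi(x))$. The matrix $B_t=n\Sigma_t+\Lambda I$ obeys $-\delta A\preceq B_t-A\preceq\delta A$. Therefore
$$2(B_tx_t-b)^\top e_t\ge2\|e_t\|_A^2-2\delta\|x_t\|_A\|e_t\|_A\ge\|e_t\|_A^2-\delta^2\|x_t\|_A^2=\frac{\psi(x_t)-\delta^2}{1-\delta^2}.$$
The bracket in the solver update has squared norm at most $2(a_t^\top x_t)^2+C(1+\|x_t\|_A^2)/n$. Expanding the update gives
$$\frac{\|e_{t+1}\|^2-\|e_t\|^2}{\mu}\le-\frac{\psi(x_t)-\delta^2}{n(1-\delta^2)}+\frac{C\mu(1+\psi(x_t))}n+X_t,$$
where $X_t=2x_t^\top(a_ta_t^\top-\Sigma_t)(\mu x_t-e_t)$ is a martingale difference.

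Stop at the first $t$ with $\|e_t\|^2>\mu/(1-\delta^2)$. Before that time, $|X_t|\le C\mu$ and
$$\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le C\mu\,x_t^\top\Sigma_tx_t\le C\mu(1+\psi(x_t))/n .$$
Apply Fact B.1 to the stopped sequence with $\lambda=L^4$. With probability at least $1-e^{-L}$, every $s$ before the stopping time satisfies
$$\frac{\|e_{s+1}\|^2}{\mu}+\frac{1-CL^{-4}}{1-\delta^2}\cdot\frac1n\sum_{t\le s}\psi(x_t)\le\frac{\delta^2}{1-\delta^2}+CL^{-3}.$$
The right side is at most $1/(1-\delta^2)$, so the process never stops. Taking $s=n$ and using convexity,
$$\psi\Big(\frac1n\sum_tx_t\Big)\le\delta^2+CL^{-3}\le(\delta+1/L)^2 .\qquad\square$$

**Proof of Lemma A.2.** *Part 1.* The differences $A^{-1/2}(a_ta_t^\top-\Sigma_t)A^{-1/2}$ satisfy Fact B.1 with $b=1/\Lambda$ and $v=2/\Lambda$. Their sum has norm at most $(1-\delta)/2$, except with probability $e^{-L}$. This gives both inequalities. The same argument gives $G'\preceq2A$ for the Gram matrix $G'$ of the preceding block.

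*Part 2.* Khintchine's inequality states that $\mathbb E|\zeta^\top x|\ge\|x\|/\sqrt3$ for a sign vector $\zeta$. Applied given $\tau$, it yields the Euclidean term. In the first block, $n=\Lambda$ and $A\succeq\Lambda I$, so that term dominates the other.

For a later block, fix $\tau$ and use the features of the preceding block. Define $p_\tau=v$ and, for $i<\tau$,
$$c_i=a_i^\top p_{i+1},\qquad p_i=p_{i+1}-c_ia_i .$$
The variance of $v^\top\xi_\tau$ is $V_\tau=\|p_1\|^2+\frac1{n'}\sum_{i=2}^\tau\|p_i\|^2$. Since $c_i^2\le\|p_{i+1}\|^2-\|p_i\|^2$, we have $\sum_{i<\tau}(\tau-i)c_i^2\le\sum_{i=2}^\tau\|p_i\|^2$. Also $v=p_1+\sum_{i<\tau}c_ia_i$. So for any $x$, Cauchy–Schwarz gives
$$(x^\top v)^2\le V_\tau\Big(\|x\|^2+n'\sum_{i<\tau}\frac{(a_i^\top x)^2}{\tau-i}\Big).$$
The average of the bracket over $\tau$ is at most $\|x\|^2+(1+\log n')\|x\|_{G'}^2\le3L\|x\|_A^2$. Take $x=A^{-1}v$ and apply Jensen's inequality to $z\mapsto z^{-1/2}$. This gives $\mathbb E_\tau\sqrt{V_\tau}\ge\|v\|_{A^{-1}}/\sqrt{3L}$, and Khintchine's inequality finishes part 2.

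*Part 3.* Let $K_t$ be the covariance of $\xi_t$ given the stream. It is predictable, $K_t\preceq2I$, and
$$\operatorname{tr}K_{t+1}\le\operatorname{tr}K_t-a_t^\top K_ta_t+d/n' .$$
Hence $\sum_ta_t^\top K_ta_t\le2d$, and Fact B.1 gives $\sum_t\operatorname{tr}(\Sigma_tK_t)\le C(d+L)$. The average $\bar K$ of the $K_t$ therefore has $n\operatorname{tr}(\bar\Sigma\bar K)\le C(d+L)$. It is determined before block $j$, so Fact B.1 also gives $\operatorname{tr}(G_j\bar K)\le C(d+L)$. The term $\sqrt{d/n}\,\zeta'$ adds at most $d$. □

**Proof of Lemma A.3.** For $\vartheta\in\mathbb R^k$ put $x_\vartheta=\sum_i\vartheta_i\xi^i$. By Facts B.2 and B.3, for all $s$ and $\vartheta$,
$$\sum_t[\hat\ell_t-f_t(\theta_j)]\le g_{j,s}^\top x_\vartheta+\tfrac12\big(\|x_\vartheta\|_{G_j}^2+\|\vartheta\|^2\big)+\tfrac k2\log\Big(1+\tfrac1k\sum_i\|\xi^i\|_{G_j}^2\Big)+4\log(n+1).$$
The last two terms have expectation at most $CkL$.

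The set $\{\mathbb E_{\mathcal A}[\phi(\xi)\xi]:|\phi|\le1\}$ is compact and convex, with support function $v\mapsto\mathbb E_{\mathcal A}|\xi^\top v|$. By Lemma A.2(2), every $x$ can therefore be written as $\mathbb E_{\mathcal A}[\phi(\xi)\xi]$ with
$$\|\phi\|_\infty^2\le C\min\{L\|x\|_A^2,\ (n/d)\|x\|^2\}.$$
Choose $\vartheta_i=\phi(\xi^i)/k$. Then $\mathbb E_{\mathcal A}x_\vartheta=x$. By independence of the probes and Lemma A.2,
$$\mathbb E_{\mathcal A}\big[\|x_\vartheta\|_{G_j}^2+\|\vartheta\|^2\big]\le\|x\|_{G_j}^2+\frac{CdL}k\|\phi\|_\infty^2\le\frac CL\min\Big\{\frac{\|x\|_A^2}{\gamma},\frac{\|x\|^2}{\eta}\Big\}.$$
Optimizing over $x$ and $s$ yields either gain, $cL\gamma\|g_j\|_{A^{-1}}^2$ or $cL\eta\Omega_j^2$. Average the two bounds. □

**Proof of Lemma A.4.** *Accuracy of the filter.* We have $\operatorname{Re}\sigma\ge1/m$ and $2|\omega|/\pi\le|\sigma|\le3$. Each replacement in (2) thus changes $1/(\lambda+\sigma)$ by at most $1/(L|\lambda+\sigma|)$. Since $|\lambda+\sigma|\ge(\lambda+|\sigma|)/\sqrt2$, identity (2) at $|\sigma|$ gives $|\Phi-\sigma^{-\nu}|\le\sqrt2|\sigma|^{-\nu}/L$. Hence $|\Phi^2-\sigma^{-2\nu}|\le3|\sigma|^{-2\nu}/L$.

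Write $\delta'=\delta+1/L$. Using $|\arg\sigma|\le\pi/2$ and $2\nu\le1$,
$$\operatorname{Re}(e^{-2\mathrm i\omega}\Phi^2)-\delta'|\Phi|^2\ge|\sigma|^{-2\nu}\Big(\cos\pi\nu-\delta-\frac7L-2|\omega|\Big)\ge\frac{|\sigma|^{-2\nu}}L-C. \tag{3}$$

*The learner's linear loss.* Extend $h$ by zero outside the played blocks of the epoch, and put $b=\Phi*h$ on $\mathbb Z$. For every index $i$ that affects no played $w_j$, redefine $z_i=A^{-1}b_i$. Then $\|z_i-A^{-1}b_i\|_A\le\delta'\|b_i\|_{A^{-1}}$ for all $i$.

Let $\Phi_l$ be the impulse response, and put $p_i=\sum_j\Phi_{j-2-i}h_j$. Then $\sum_jh_j^\top w_j=-\gamma\sum_ip_i^\top z_i$, and
$$p_i^\top z_i\ge p_i^\top A^{-1}b_i-\tfrac{\delta'}2\big(\|p_i\|_{A^{-1}}^2+\|b_i\|_{A^{-1}}^2\big).$$
With $\hat h=\sum_jh_je^{-\mathrm ij\omega}$, we have $\hat b=\Phi\hat h$ and $\hat p=e^{2\mathrm i\omega}\overline\Phi\hat h$. Integrals below are over $[-\pi,\pi]$ against $d\omega/2\pi$. Parseval's identity and (3) give
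$$\sum_jh_j^\top w_j\le-\frac\gamma L\int|\sigma|^{-2\nu}\|\hat h\|_{A^{-1}}^2+C\gamma\sum_j\|h_j\|_{A^{-1}}^2. \tag{4}$$

*The comparator's linear loss.* The transform of the indicator of $\{1,\dots,m\}$ has modulus at most $\min\{m,2/|1-e^{-\mathrm i\omega}|\}\le3/|\sigma|$. By Parseval's identity and Young's inequality,
$$\Big|\sum_jh_j^\top x\Big|\le\frac\gamma L\int|\sigma|^{-2\nu}\|\hat h\|_{A^{-1}}^2+\frac{9L}{4\gamma}\|x\|_A^2\int|\sigma|^{2\nu-2}.$$
The last integral is at most $m^{1-2\nu}\int|\sigma|^{-1}\le CLm^{1-2\nu}$. Add (4) and use $m^{2\nu}\ge L^3/\gamma$. □

**Proof of Proposition A.5.** *One block.* Let $u_{(j)}$ be the last comparator in block $j$, let $P_j$ be the path length within it, and put $e_j=\theta_j-u_{(j)}$. With $r_t=a_t^\top\theta_j-y_t$,
$$f_t(\theta_j)-f_t(u_t)=r_ta_t^\top(\theta_j-u_t)-\tfrac12\big(a_t^\top(\theta_j-u_t)\big)^2 .$$
By summation by parts, the linear terms sum to at most $g_j^\top e_j+P_j\Omega_j$. Each square is at least $\frac12(a_t^\top e_j)^2-P_j^2$. Moreover,
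$$g_j^\top e_j=h_j^\top e_j-\tfrac\Lambda2\big(\|\theta_j\|^2+\|e_j\|^2-\|u_{(j)}\|^2\big).$$
Using $P_j\Omega_j\le\eta\Omega_j^2+P_j^2/(4\eta)$, we obtain
$$\sum_t[f_t(\theta_j)-f_t(u_t)]\le h_j^\top e_j-\tfrac14\|e_j\|_{G_j+\Lambda I}^2-\tfrac\Lambda2\|\theta_j\|^2+\tfrac\Lambda2+\eta\Omega_j^2+L^2nP_j^2. \tag{5}$$

*One epoch.* Let $\bar u$ be the average of the $u_{(j)}$ over the preceding epoch. In the first epoch, let it be the first comparator of $I$. Up to an error of norm $1/T$,
$$e_j=[w_j-(\bar u-\bar\theta)]+[v_j-(u_{(j)}-\bar u)].$$
Lemma A.4 handles the first bracket. The sequence $u_{(j)}-\bar u$ has norms and path length at most $P_I\le D$. Telescoping the squared distances of projected gradient descent therefore gives
$$\sum_jh_j^\top\big(v_j-(u_{(j)}-\bar u)\big)\le\frac{D^2+4D^2}{2\eta}+\frac\eta2\sum_j\|h_j\|^2 .$$
The error of norm $1/T$ costs at most $\frac\eta2\|h_j\|^2+L^2$ per block.

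The resulting gradient terms for block $j$ satisfy
$$C\gamma\|h_j\|_{A^{-1}}^2+\eta\|h_j\|^2+\eta\Omega_j^2\le C\big(\gamma\|g_j\|_{A^{-1}}^2+\eta\Omega_j^2\big)+\tfrac\Lambda4\|\theta_j\|^2,$$
because $A\succeq\Lambda I$, $\gamma\le L^{-3}$ and $\eta\Lambda\le L^{-2}$. The gain in Lemma A.3 cancels the first term on the right. Also $n\sum_jP_j^2\le2mk$ and $D^2/\eta=2mkL^2$.

Summing (5), the expected regret of the epoch plus $\frac\Lambda4\sum_j\|\theta_j\|^2$ is at most
$$\frac{Cm}L\|\bar\theta-\bar u\|_{A_n}^2-\frac14\sum_j\|e_j\|_{G_j+\Lambda I}^2+Cmk\Lambda. \tag{6}$$

*All epochs.* In a complete epoch, Lemma A.2(1), convexity and $A_{2n}\preceq2A_n$ give
$$\frac14\sum_j\|e_j\|_{G_j+\Lambda I}^2\ge cm\Big\|\frac1m\sum_je_j\Big\|_{A_{2n}}^2 .$$
This average is the next epoch's $\bar\theta-\bar u$. So the negative term of (6) pays for the first term of the next epoch. In the first epoch, that term is at most $Cm\Lambda$. There are at most $L$ epochs. □

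## D Proofs for Section 5.1

**Proof of Theorem 1.** If $m\Lambda>T$, the zero predictor has regret at most $T/2$, and (1) gives the claim. Otherwise fix a stream in $\mathcal E$ and any comparator sequence.

*Regret.* Starting at the root, split a dyadic interval of nominal length $N$ whenever $NP_I^2>m^2k$. At most $\min\{2T/N,\ P_T\sqrt{N/(m^2k)}\}$ intervals of length $N$ are split. Summing the two geometric series shows that the final partition has at most
$$1+C\big(TP_T^2/(m^2k)\big)^{1/3}$$
intervals.

If such an interval has $|I|\le m\Lambda$, its run has regret at most $2m\Lambda$. Otherwise every block length used is at most $2|I|/m$, so Proposition A.5 applies. Aggregation adds $4\log(4T)$ per interval. The partition does not depend on the coins, so
$$\mathbb E_{\mathcal A}R_T\le C\Lambda L\big(mk+(mk^2)^{1/3}T^{1/3}P_T^{2/3}\big).$$
By (1), $mk=\widetilde O(M)$.

*Cost.* A run holds $O(L^2)$ filter vectors, $O(k)$ probe vectors, $O(1)$ further vectors and a $k\times k$ matrix. Each is updated $O(1)$ times per round, and $O(L)$ runs are awake.

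*Rounding.* Round every stored number to a multiple of $\varepsilon=(2dT)^{-C'}$, initially with no limit on integer parts. Store weights as logarithms. Store the Gaussian forecaster through the sums $\sum x_tx_t^\top$ and $\sum(y_t-o_t)x_t$.

The vectors $\theta_j$ actually played are still determined by the past of the stream. Define exact *shadow* values by running all other recursions without rounding, on these $\theta_j$ and the same coins. Define $\mathcal E$ using the shadow inputs to the solver. Its probability bound is unchanged.

The sums, first-order filters, solver, projection and probe chain are each nonexpansive in their own state. So are the two log-weights of Hedge, in the maximum norm. Each recursion runs for at most $T$ steps. With the $\theta_j$ fixed, they feed one another in a chain of bounded length, with Lipschitz constants $\mathrm{poly}(dT)$. The Gaussian forecaster, whose precision matrix is at least $I$, contributes an additional factor $1+\|\theta_j\|$.

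For large $C'$, each $\theta_j$ is therefore within $1/T$ of the shadow value of $\bar\theta+w_j+v_j$. Each block loss is within $1+\|\theta_j\|$ of its shadow. Proposition A.5 permits the first error. Half of its term $\frac\Lambda4\|\theta_j\|^2$ absorbs the second, up to $O(1)$ per block. Rounding the master's log-weights adds $O(T\varepsilon)$ to Fact B.2.

Finally, apply the resulting bound with $u\equiv0$, for which $R_I\ge-T/2$. The remaining half of that term gives $\|\theta_j\|\le\mathrm{poly}(dT)$ on $\mathcal E$. All stored numbers then fit in $O(L)$ bits. After an overflow, which occurs only outside $\mathcal E$, the learner predicts zero. □

## E Proofs for Sections A.2, 5.2 and 5.3

Notation introduced here is local to this section, and $h$ denotes differential entropy.

**Proof of Lemma A.6.** Assume the right side is finite. Given $(Q,Y)$, draw $q$ conditionally independent copies of $(x,x')$, and collect them as the columns of $X,X'\in\mathbb R^{r\times q}$. The entropies below are finite: second moments bound them above, and conditioning further on $(Q,Y)$ bounds them below. The chain rule gives
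$$h(X\mid Y,X')=h(X\mid Q,Y)+h(X'\mid X,Q)+I(X,X';Q\mid Y)-h(X'\mid Y). \tag{7}$$
Also $I(X,X';Q\mid Y)\ge I(X,X';Q)-I(Q;Y)$.

Let $p(X'\mid X,Q)$ be the Gaussian channel density, and let $\bar p(X'\mid X)$ be its Haar average over $Q$. The ratio $p/\bar p$ is a probability density in $Q$ relative to Haar measure. Nonnegativity of relative entropy therefore gives
$$I(X,X';Q)\ge\mathbb E\log(p/\bar p)=-h(X'\mid X,Q)-\mathbb E\log\bar p(X'\mid X).$$
Let $O$ be an independent Haar matrix. The density $\bar p(\cdot\mid X)$ is invariant under left rotations, and it is the density of $OX'$ given $X$. Hence
$$-\mathbb E\log\bar p(X'\mid X)=h(OX')-I(X;OX')\ge h(X'\mid Y)-I(X;OX').$$
Substituting into (7),
$$h(X\mid Y,X')\ge h(X\mid Q,Y)-I(Q;Y)-I(X;OX'). \tag{8}$$

Given $X$, the law of $OX'$ can be generated in three steps. First add Gaussian noise of variance $1-\alpha^2$ to the $q\times q$ matrix $\alpha(X^\top X)^{1/2}$. Then append $r-q$ rows of independent noise. Finally apply a Haar rotation. Since $\mathbb E\|X\|_F^2=rq$, the capacity bound for $q^2$ Gaussian channels gives
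$$I(X;OX')\le\frac{q^2}2\log\Big(1+\frac r{1-\alpha^2}\Big).$$
Now use $h(X\mid Y,X')\le q\,h(x\mid Y,x')$ and $h(X\mid Q,Y)=q\,h(x\mid Q,Y)$. Divide (8) by $q$ and subtract both sides from $h(x)$. □

**Proof of Theorem 2.** We build a random instance and bound the average regret of every deterministic learner. Averaging over the random tape then covers randomized learners. We may assume that predictions lie in $[-1,1]$, and we extend the learner arbitrarily to features of norm above one. Set
$$\Theta=\frac{d^2}S,\quad H=\Big\lfloor\frac{\sqrt\chi\log\Theta}{40}\Big\rfloor,\quad r=\Big\lfloor\frac d{2H+1}\Big\rfloor,\quad q=\lceil\sqrt S\rceil,\quad \rho=1-\frac4{\sqrt\chi},\quad\alpha^2=\frac H{H+1}.$$
For large $d$ we have $1\le H\le C\log d$ and $q\le r$. Since $\chi\ge400$, we have $\rho\ge e^{-5/\sqrt\chi}$, and so $\rho^{2H}\ge\Theta^{-1/4}$.

*Step 1: a tree of shears.* Use $2H+1$ coordinate groups of dimension $r$: one at depth $0$, and two, labelled $0$ and $1$, at each depth $1,\dots,H$. Any other coordinates are zero throughout. Nodes are binary strings $J$ of length at most $H$. The group of $J$ is determined by its length and last bit.

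Draw $x_\emptyset\sim\mathcal N(0,I_r)$. For each other node $J$, with parent $J^-$, independently draw a Haar matrix $Q_J$ and a standard Gaussian $\zeta_J$. Put
$$x_J=\alpha Q_J^\top x_{J^-}+\sqrt{1-\alpha^2}\,\zeta_J .$$
Let $N_J$ contain $Q_J$ in the rows of the group of $J^-$ and the columns of the group of $J$, and zeros elsewhere. Define
$$U_\emptyset=I,\qquad U_{J0}=U_J(I+\rho N_{J0}),\qquad U_{J1}=U_{J0}(I+\rho N_{J1}).$$
Thus the shear of a left child stays in place while its sibling is visited.

Let $\mathsf N$ be the sum of the matrices $N_{J'}$ occurring in $U_J$. The product of a later one with an earlier one, in that order, vanishes. So does each square. Hence $U_J^{-1}=I-\rho\mathsf N$.

Every positive power of $\mathsf N$ has at most one nonzero block per column group and at most two per row group. These blocks are orthogonal matrices, so every such power has norm at most $\sqrt2$. Consequently
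$$\|U_J^{-1}\|\le1+\sqrt2,\qquad\|U_J\|^2\le\frac2{(1-\rho)^2}=\frac\chi8,\qquad\|U_J\|^2\|U_J^{-1}\|^2\le\chi. \tag{9}$$

*Step 2: a hidden coordinate system.* Independently draw $F=I+E$. An entry of $E$ with column depth $s$ and row depth below $s$ is an independent centred Gaussian of standard deviation $d^{2s}$. All other entries vanish. Put $F_J=FU_J$.

Condition on $U_J$. The columns of $F_J$ of depth below $s$ determine those of $F$. Given these columns, the depth-$s$ columns of $F_J$ are those of $F$ with their Gaussian entries shifted. The shift has expected squared norm at most $\chi d^2d^{4(s-1)}$.

By the chain rule, the relative entropy of this conditional law from the law of $F$ is at most $H\chi/(2d^2)\le1$. Hence
$$I(Q_J;F_J)\le I(U_J;F_J)\le1. \tag{10}$$

*Step 3: the stream.* Let $N=\lfloor T/2^H\rfloor$. Visit the leaves from left to right, spending $N$ or $N+1$ rounds at each, for $T$ rounds in all. Put
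$$\sigma^2=q/N,\qquad\kappa=\sigma/\sqrt r,\qquad\Xi=d^{2H+1}\log T,\qquad\varsigma=2\Xi\sqrt{\chi d}.$$
Here $N=T^{1-o(1)}$ and $\sigma^2=T^{-1+o(1)}$ as $d\to\infty$.

In each round at leaf $J$, draw a fresh uniform sign vector $g$. Write $g^{[J]}$ for its part in the group of $J$. Set
$$a_t=F_Jg/\varsigma,\qquad\phi=\kappa\,x_J^\top g^{[J]},$$
and draw $y_t\in\{-1,1\}$ with mean $\sin\phi$. Given $g$, we have $\phi\sim\mathcal N(0,\sigma^2)$.

*Step 4: the learner's information.* Let $Z_J$ be the state just before the first round under $J$, and put $\iota_J=I(x_J;Z_J,F_J)$. Then $\iota_\emptyset=0$.

For a left child, $Z_{J0}=Z_J$. The pair $(Q_{J0},\zeta_{J0})$ is independent of $(x_J,Z_J,F_J)$, and $x_{J0}$ is independent of $Q_{J0}$. By data processing,
$$\iota_{J0}\le I(x_{J0};Z_J,F_J\mid Q_{J0})\le\iota_J .$$

For a right child, the same argument gives $\iota_{J1}\le I(x_J;Z_{J1},F_{J0})$. All rounds under $J0$ are generated from $(F_{J0},x_{J0})$ and fresh randomness. Therefore
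$$\iota_{J1}\le I(x_J;Z_J,F_{J0},x_{J0}).$$
Apply Lemma A.6 with $Y=(Z_J,F_{J0})$ and $Q=Q_{J0}$. Given $Q$, the matrices $F_J$ and $F_{J0}$ determine each other, so $I(x_J;Y,Q)=\iota_J$. By (10) and the memory bound, $I(Q;Y)\le1+S$. Thus
$$\iota_{J1}\le\iota_J+\frac{S+1}q+\frac q2\log(1+d)\le\iota_J+q\log d .$$
Every leaf therefore has $\iota_J\le Hq\log d$.

*Step 5: the learner's gain.* Measure gain against the zero predictor, so that a prediction $z$ gains $y_tz-z^2/2$. At leaf $J$, let $\mathcal V$ consist of $Z_J$, $F_J$ and the earlier pairs $(g,y)$ at this leaf.

A sign with mean $b$ has relative entropy at most $b^2$ from a uniform sign. So each earlier round adds at most $\mathbb E\phi^2=\sigma^2$ to the information about $x_J$. Hence $I(x_J;\mathcal V)\le\iota_J+q$.

The squared norm of the mean of any law is at most twice its relative entropy from $\mathcal N(0,I_r)$. It follows that $\mathbb E\|\mathbb E[x_J\mid\mathcal V]\|^2\le2(\iota_J+q)$.

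The prediction is a function of $(\mathcal V,g)$, and $|\sin\phi-\phi|\le|\phi|^3/6$. The expected gain in one round is therefore at most
$$\tfrac12\mathbb E\big(\mathbb E[\sin\phi\mid\mathcal V,g]\big)^2\le2\kappa^2(\iota_J+q)+\sigma^6\le C\sigma^2\,\Theta^{-1/2}\log^3d. \tag{11}$$

*Step 6: the comparator's gain.* Embed $x_\emptyset$ in the root group, and define
$$u=\lambda\kappa\varsigma F^{-\top}x_\emptyset,\qquad\lambda=\rho^H/(e\chi).$$
At leaf $J$ it predicts $\lambda\phi'$, where $\phi'=\kappa x_\emptyset^\top U_Jg$. By (9), $\mathbb E\phi'^2\le\chi\sigma^2$.

Let $\Pi$ be the product of the Haar matrices along the path from the root to $J$. The block of $U_J$ with root rows and the columns of the group of $J$ is $\rho^H\Pi$. Given the Haar matrices, $(x_\emptyset,x_J)$ is jointly Gaussian with cross-covariance $\alpha^H\Pi$.

Apply Gaussian integration by parts given these matrices and $g$, and then average over $g$. This gives
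$$\mathbb E[y_t\phi']=\mathbb E[\phi'\sin\phi]=e^{-\sigma^2/2}(\alpha\rho)^H\sigma^2\ge\rho^H\sigma^2/e .$$
The comparator's expected gain per round is thus at least
$$\frac{\sigma^2\rho^{2H}}{2e^2\chi}\ge c\sigma^2\Theta^{-1/4}.$$
Since $\Theta\ge\log^{13}d$, this exceeds twice the bound (11) for large $d$.

Also $T\sigma^2\ge2^Hq$, $2^H\ge\frac12\Theta^{\sqrt\chi/60}$ and $q\ge d\,\Theta^{-1/2}$. Therefore, for large $d$,
$$\mathbb ER_T(u,\dots,u)\ge c\,d\,\Theta^{\sqrt\chi/60-3/4}\ge2d\,\Theta^{\sqrt\chi/60-1}. \tag{12}$$

*Step 7: fixing an admissible instance.* Let $\mathcal G$ be the event that every Gaussian entry of $E$ and $x_\emptyset$ is within $\log T$ standard deviations of zero. It fails with probability at most $T^{-3}$.

On $\mathcal G$ we have $\|E\|\le\Xi$, so $\|a_t\|\le1$. Since $E^{H+1}=0$, we also have $\|F^{-1}\|\le2\Xi^H$, and hence
$$\|u\|\le4\sigma\sqrt{\chi d}\,\Xi^{H+1}\log T .$$
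Because $\log T\ge\log^4d$,
$$\log\Xi^{H+1}=O(\log^3d+\log d\log\log T)=o(\log T).$$
Thus $\|u\|\le T^{-1/2+o(1)}\le1$.

Regret never exceeds $2T$, so removing the complement of $\mathcal G$ lowers the expectation in (12) by at most $2T^{-2}$. Some value of $(F,(Q_J),(x_J))$ in $\mathcal G$ therefore has conditional expected regret at least $d\,\Theta^{\sqrt\chi/60-1}$. Fix this value.

Now $u$ is deterministic and the rounds are independent. At leaf $J$, $\Sigma_t=FU_JU_J^\top F^\top/\varsigma^2$. By (9), Assumption 2 holds with $\Sigma=FF^\top/((1+\sqrt2)\varsigma)^2$. □

**Proof of Corollary 3.** The lower bound is Theorem 2. For the upper bound, use the rounded learner of Theorem 1 with $k=\lfloor cS/(dL^2)\rfloor$ and $P_T=0$, and recall that $\beta\le\sqrt\chi$. The best fixed comparator depends only on the stream. The failure event contributes at most $2T\cdot T^{-1}=2$ to the expectation. □
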